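\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\lu}{\mathsf{LU}}
\newcommand{\out}{\mathrm{out}}

\title{Uniform Sampling for Robust Influence Maximization:\\ A Proof from One Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the uniform sampling theorem of Chen, Lin, Tan, Zhao and Zhou. The theorem says that polynomially many samples of each edge of a network yield confidence intervals, together with a seed set that is $(1-1/\ee)(1-\epsilon)$-optimal for all edge probabilities in those intervals. Its original proof uses an imported lemma for additive errors and a sequence of extremal graph reductions for multiplicative errors. We replace both by one estimate of the probability that a live path survives when the edge probabilities are lowered. We keep the original sample sizes, allow intervals twice as wide as those treated in the original proof, and correct one misprinted radius. The same estimate also gives smaller sample sizes.
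\end{abstract}

\section{Introduction}

\emph{Influence maximization} asks for $k$ seed nodes from which a random cascade reaches as much of a network as possible. In the independent cascade model with known edge probabilities, greedy selection is within a factor $1-1/\ee$ of optimal~\cite{KKT,NWF}. Chen, Lin, Tan, Zhao and Zhou~\cite{CLTZZ} study \emph{robust influence maximization} (RIM), where each probability is known only up to an interval and one seed set must do well throughout the intervals.

Their guarantee has two stages. The first is a solution-dependent bound \cite[Theorem~2]{CLTZZ}: their lower-upper greedy algorithm has robust ratio at least $(1-1/\ee)\alpha$, where the \emph{gap ratio} $\alpha$ compares spreads at the lower and upper endpoints. The second is the uniform sampling theorem \cite[Theorem~6]{CLTZZ}, which removes the dependence on the solution. It gives two ways of sampling the edges, additive and multiplicative, each of which achieves robust ratio $(1-1/\ee)(1-\epsilon)$. This end-to-end theorem is our subject. The first stage is already an immediate consequence of the greedy guarantee, to which it reduces when the intervals are points. We include its proof, but claim no simplification of it.

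The work lies in bounding $\alpha$. For additive errors, Chen et al.\ import a Lipschitz bound from~\cite{CWYW}. For multiplicative errors they prove their Lemma~5, by the longest argument in their paper. They write a ratio of spreads as a linear fractional function of each edge probability, move every probability to an extreme value, delete edges until no directed cycle remains, split the result into components, and only then estimate the probabilities of paths.

In this paper, we show that none of these reductions is needed. Draw the live-edge graph at the upper endpoints, fix one live path to each reached node, and then lower the probabilities. A node is still reached whenever its path survives. A multiplicative error is charged to the length of a path, and an additive error to the number of paths through an edge. This gives a single inequality (Lemma~\ref{lem:gap} in Section~\ref{sec:analysis}), and the two settings of the theorem are two substitutions into it (Section~\ref{sec:sampling}).

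In summary, we contribute (a) a proof of the uniform sampling theorem that quotes only the standard binomial tail bounds; (b) a justification of the additive radius as printed in~\cite{CLTZZ}, which is twice the radius used in the proof there, and a necessary correction of the multiplicative radius; and (c) as a by-product, a bound of $O(mn\epsilon^{-2}\log(m/\gamma))$ samples per edge for $n$ nodes, $m$ edges and failure probability $\gamma$, with no lower bound on the edge probabilities. Only the proof of (c) is deferred to the appendix.

\subsection{Additional Related Work}

The closest earlier work is~\cite{CLTZZ} itself, and we know of no other proof of its sampling theorem. The use of shortest paths comes from the last step of its Lemma~5. Our observation is that conditioning on the upper live-edge graph makes this step available directly in every network, and that the same step handles additive errors. He and Kempe~\cite{HK} study the same objective through bicriteria approximation.

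Additive sensitivity has been studied several times. The bound of Chen, Wang, Yuan and Wang~\cite{CWYW} has a short proof that changes one edge at a time, and Narasimhan, Parkes and Singer~\cite{NPS} give an $\ell_1$ version. In refinements for bandit problems, Wang and Chen~\cite{WC} assign a canonical live path to each reached node, and Wen et al.~\cite{WKVV} count the non-seed nodes to which an edge is relevant. We use both devices. The largest spread of a single node, which we also use, controls the variance bounds of Sadeh, Cohen and Kaplan~\cite{SCK} and the tail bounds of Spaeh et al.~\cite{SHEN}. Those two papers estimate spreads from simulations, and do not seek a guarantee over a product of intervals.

The coupling by uniform variables is standard in percolation~\cite{Grimmett}, and is used for additive sensitivity of cascades in~\cite{ZCSZ}. Revealing one coupled configuration and paying a factor for each edge needed in the other is the idea behind the sprinkling argument of Aizenman et al.~\cite{ACCFR}.

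\section{Model and Problem Definition}

Let $G=(V,E)$ be a directed graph with $n$ nodes and $m\ge1$ edges, and let $1\le k\le n$. Take independent variables $U_e$, $e\in E$, uniform on $[0,1)$. A parameter vector $\theta=(p_e)_{e\in E}\in[0,1]^E$ determines the \emph{live-edge graph}
\[
L_\theta=\{e\in E: U_e<p_e\},
\]
which contains each edge $e$ independently with probability $p_e$. Write $R_L(S)$ for the set of nodes reachable from $S$ in $L$, including $S$. The \emph{influence spread} is $\sigma_\theta(S)=\E|R_{L_\theta}(S)|$. By construction, it is nondecreasing in $S$ and in $\theta$.

Let $S^*_\theta$ maximize $\sigma_\theta$ among sets of size $k$. The \emph{greedy set} $S^g_\theta$ is built from the empty set by adding, $k$ times, a new node that increases $\sigma_\theta$ the most. As in~\cite{CLTZZ}, spreads are evaluated exactly. Ties are broken arbitrarily.

A \emph{parameter space} is a product $\Theta=\times_{e\in E}[l_e,r_e]\subseteq[0,1]^E$. Its extreme vectors are $\theta^-=(l_e)_{e\in E}$ and $\theta^+=(r_e)_{e\in E}$, and we abbreviate $L^\pm=L_{\theta^\pm}$ and $\sigma^\pm=\sigma_{\theta^\pm}$. The \emph{robust ratio} of a set $S$ of size $k$ is
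\[
g(\Theta,S)=\min_{\theta\in\Theta}\frac{\sigma_\theta(S)}{\sigma_\theta(S^*_\theta)}.
\]

\begin{problem}[Sampling for RIM~\cite{CLTZZ}]
The true vector $\theta$ is unknown, and each sample of an edge $e$ is an independent Bernoulli variable with mean $p_e$. Find a parameter space $\Theta$ that contains $\theta$ with probability at least $1-\gamma$, and a set $S$ of size $k$ for which $g(\Theta,S)$ is large.
\end{problem}

We quote the Hoeffding and Chernoff bounds~\cite{Hoeffding,MU} in the following form. If $\hat p$ is the average of $t$ independent Bernoulli variables with mean $p$, then for every $s>0$,
\begin{align}
\Pr[\,|\hat p-p|>s\,]&\le 2\exp(-2ts^2),\label{eq:hoeffding}\\
\Pr[\,|\hat p-p|>s\,]&\le 2\exp\bigl(-ts^2/(2p+s)\bigr).\label{eq:chernoff}
\end{align}

\section{Algorithm and Analysis for RIM}\label{sec:analysis}

We first recall how the gap ratio controls the robust ratio, and then bound the gap ratio by the widths of the intervals.

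\subsection{Lower-Upper Greedy Algorithm}

The algorithm \textsf{LUGreedy} of~\cite{CLTZZ} computes $S^g_{\theta^-}$ and $S^g_{\theta^+}$. Its output $S^\lu_\Theta$ is whichever has the larger value of $\sigma^-$. The \emph{gap ratio} is
\begin{equation}\label{eq:alpha}
\alpha(\Theta):=\frac{\sigma^-(S^\lu_\Theta)}{\sigma^+(S^g_{\theta^+})}
\ \ge\ \frac{\sigma^-(S^g_{\theta^+})}{\sigma^+(S^g_{\theta^+})}.
\end{equation}

\begin{theorem}[Theorem~2 of~\cite{CLTZZ}]\label{thm:lu}
For every parameter space $\Theta$, we have $g(\Theta,S^\lu_\Theta)\ge(1-1/\ee)\,\alpha(\Theta)$.
\end{theorem}

\begin{proof}
We start with the classical greedy argument~\cite{NWF}. Let $O=S^*_{\theta^+}$, and let $\emptyset=S_0,\dots,S_k$ be the successive greedy sets for $\theta^+$. A node reached from $O$ but not from $S_i$ would be gained by adding one of the $k$ nodes of $O$ to $S_i$. Taking expectations gives
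\[
\sigma^+(O)-\sigma^+(S_i)\le k\bigl(\sigma^+(S_{i+1})-\sigma^+(S_i)\bigr)\qquad(0\le i<k).
\]
Hence $\sigma^+(O)-\sigma^+(S_k)\le(1-1/k)^k\sigma^+(O)\le\sigma^+(O)/\ee$. For $\theta\in\Theta$, monotonicity gives $\sigma_\theta(S^\lu_\Theta)\ge\sigma^-(S^\lu_\Theta)=\alpha(\Theta)\sigma^+(S_k)$ and $\sigma_\theta(S^*_\theta)\le\sigma^+(O)$. The claim follows by division.
\end{proof}

\subsection{Bounding the Gap Ratio}

The next lemma allows a relative error $\lambda$ and an absolute error $w$ at the same time.

\begin{lemma}\label{lem:gap}
Let $\lambda,w\ge0$, and suppose that $r_e-l_e\le\lambda r_e+w$ for every edge $e$. Then
\[
\alpha(\Theta)\ \ge\ \exp(-\lambda n/2)-\mu mw,
\qquad\text{where }\ \mu=\min\Bigl\{1,\frac{n-k}{k}\Bigr\}.
\]
\end{lemma}

\begin{proof}
Put $S=S^g_{\theta^+}$ and $\beta=\max\{0,1-\lambda\}$, so that $\beta r_e-l_e\le w$. Reveal $L^+$ and let $R=R_{L^+}(S)$. For each $v\in R$, choose a shortest path $P_v$ from $S$ to $v$ in $L^+$, by a rule that depends only on $L^+$. Seeds get empty paths, and $\beta^0=1$.

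Given $L^+$, the variables $U_e$ with $e\in L^+$ are independent and uniform on $[0,r_e)$. The path $P_v$ lies in $L^-$ if all its edges have $U_e<\beta r_e$ and none has $l_e\le U_e<\beta r_e$. Thus
\[
\Pr[\,v\in R_{L^-}(S)\mid L^+\,]\ \ge\ \beta^{|P_v|}-\sum_{e\in P_v}\frac{w}{r_e}.
\]
Let $N_e$ count the nodes $v\in R$ with $e\in P_v$. It vanishes unless $e\in L^+$, an event of probability $r_e$. Summing over $v$ and taking expectations therefore gives
\begin{equation}\label{eq:key}
\sigma^-(S)\ \ge\ \E\sum_{v\in R}\beta^{|P_v|}\;-\;w\sum_{e:\,r_e>0}\E[\,N_e\mid e\in L^+\,].
\end{equation}

\emph{The first term is at least $\exp(-\lambda n/2)\,\sigma^+(S)$.} This is clear if $\lambda=0$. Otherwise, list $R$ by increasing distance from $S$. The $i$-th node has distance at most $i-1$, so
\[
\sum_{v\in R}\beta^{|P_v|}\ \ge\ \frac{1-\beta^{|R|}}{1-\beta}\ \ge\ \frac{1-\exp(-\lambda|R|)}{\lambda}\ \ge\ |R|\exp(-\lambda n/2).
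\]
Here we used $1-\lambda\le\beta\le\exp(-\lambda)$, and $1-\exp(-x)\ge x\exp(-x/2)$ for $x\ge0$.

\emph{Each conditional expectation is at most $\mu\,\sigma^+(S)$.} The nodes counted by $N_e$ are not seeds, so $N_e\le n-k\le\frac{n-k}{k}\sigma^+(S)$. They also lie in $R_{L^+}(\{y\})$, where $y$ is the head of $e$. This set does not depend on $U_e$, because $e$ enters $y$. Hence
\[
\E[\,N_e\mid e\in L^+\,]\le\sigma^+(\{y\})\le\sigma^+(S),
\]
where the last step holds because the greedy set contains a best single node.

Dividing \eqref{eq:key} by $\sigma^+(S)$ and applying \eqref{eq:alpha} completes the proof.
\end{proof}

Inequality~\eqref{eq:key} holds for any seed set and any $\beta\in[0,1]$, $w\ge0$ with $\beta r_e-l_e\le w$ for all $e$. It already contains both comparisons used in~\cite{CLTZZ}. With $w=0$ and $|P_v|\le n$, it gives $\sigma^-(S)\ge\beta^n\sigma^+(S)$, the comparison in their Lemma~5. With $\beta=1$ and $N_e\le n$, it gives $\sigma^-(S)\ge\sigma^+(S)-mnw$, their Lemma~4. The two estimates after \eqref{eq:key} only sharpen these trivial bounds on $|P_v|$ and $N_e$.

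\section{Sampling for Improving RIM}\label{sec:sampling}

\subsection{Uniform Sampling}

The algorithm \textsf{US-RIM} of~\cite{CLTZZ} is specified by a sample size $t$ and radii $\delta_e$.
\begin{enumerate}
\item Draw $t$ samples of each edge $e$, and let $\hat p_e$ be their average.
\item Put $l_e=\max\{0,\hat p_e-\delta_e\}$ and $r_e=\min\{1,\hat p_e+\delta_e\}$.
\item Return $\Theta_\out=\times_{e\in E}[l_e,r_e]$ and $S_\out=S^\lu_{\Theta_\out}$.
\end{enumerate}
The following is Theorem~6 of~\cite{CLTZZ}, with the radius of Setting~2 corrected as explained in Section~\ref{sec:discussion}.

\begin{theorem}\label{thm:uniform}
Let $\epsilon,\gamma\in(0,1)$ and $\eta=\ln\frac1{1-\epsilon}$, and let $\theta=(p_e)_{e\in E}$ be the true parameter vector. Run \textsf{US-RIM} in either of these settings:
\begin{enumerate}
\item $\displaystyle t\ge\frac{2m^2n^2\ln(2m/\gamma)}{k^2\epsilon^2}$ and $\displaystyle\delta_e=\frac{k\epsilon}{mn}$;
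\item $\displaystyle t\ge\frac{3\ln(2m/\gamma)}{p'}\Bigl(\frac{2n}{\eta}+1\Bigr)^2$ and $\displaystyle\delta_e=\frac{\eta\,\hat p_e}{n}$, where $0<p'\le\min_e p_e$.
\end{enumerate}
Then $\Pr[\theta\in\Theta_\out]\ge1-\gamma$, and for every outcome of the samples,
\[
g(\Theta_\out,S_\out)\ge\Bigl(1-\frac1\ee\Bigr)(1-\epsilon).
\]
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:lu} and a union bound, it suffices to show that $\alpha(\Theta_\out)\ge1-\epsilon$ always, and that each interval misses $p_e$ with probability at most $\gamma/m$. Note that $r_e-l_e\le2\delta_e$ and $\hat p_e\le r_e$.

\emph{Setting 1.} Apply Lemma~\ref{lem:gap} with $\lambda=0$ and $w=2k\epsilon/(mn)$. A minimum is at most an average, so $\mu\le n/(2k)$, and $\alpha(\Theta_\out)\ge1-\epsilon$. By \eqref{eq:hoeffding},
\[
\Pr[\,|\hat p_e-p_e|>\delta_e/2\,]\le2\exp(-t\delta_e^2/2)\le\gamma/m.
\]

\emph{Setting 2.} Apply Lemma~\ref{lem:gap} with $\lambda=2\eta/n$ and $w=0$, which gives $\alpha(\Theta_\out)\ge\exp(-\eta)=1-\epsilon$. Let $a=\eta/(2n+\eta)<1$. By \eqref{eq:chernoff},
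\[
\Pr[\,|\hat p_e-p_e|>ap_e\,]\le2\exp(-ta^2p_e/3)\le\gamma/m.
\]
Outside this event $p_e\le\hat p_e/(1-a)$, so $|\hat p_e-p_e|\le a\hat p_e/(1-a)=\delta_e/2$.
\end{proof}

\subsection{Discussion on the radii and sample sizes}\label{sec:discussion}

Both sample sizes, and the radius of Setting~1, are as printed in~\cite{CLTZZ}. The radius of Setting~2 is printed there as $\frac1n\hat p_e\log\frac1\gamma$, and we have replaced $\gamma$ by $1-\epsilon$. The printed expression is never used in the original proof, and the statement is false with it.

\begin{example}
Take two nodes joined by an edge in each direction, both of probability $1$. Let $k=1$ and $\epsilon=0.1$, and choose $\gamma$ with $\log(1/\gamma)\ge2$. The printed radius is at least $1$, so $\Theta_\out=[0,1]^2$. Whichever seed is chosen, we may give its outgoing edge probability $0$ and the other edge probability $1$. Its robust ratio is therefore at most $1/2<(1-1/\ee)(1-\epsilon)$.
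\end{example}

The proof in~\cite{CLTZZ} establishes confidence for narrower intervals than those of Theorem~\ref{thm:uniform}, namely $\hat p_e\pm\frac{k\epsilon}{2mn}$ in Setting~1 and $[\hat p_e/(1+a),\,\hat p_e/(1-a)]$ in Setting~2. Our proof covers that version without change. After truncation to $[0,1]$, these intervals contain $\hat p_e$ and have width at most $2\delta_e$, and the two tail events above are exactly the events that they miss $p_e$.

Other substitutions into Lemma~\ref{lem:gap} reduce the number of samples.

\begin{corollary}\label{cor:fewer}
The conclusions of Theorem~\ref{thm:uniform} also hold, for every $\theta\in[0,1]^E$, in either of these settings:
\begin{enumerate}
\setcounter{enumi}{2}
\item $\displaystyle t\ge\frac{2m^2\ln(2m/\gamma)}{\epsilon^2}$ and $\displaystyle\delta_e=\frac{\epsilon}{2m}$;
\item $\displaystyle t\ge\frac{32\,mn\ln(2m/\gamma)}{\epsilon^2}$ and $\displaystyle\delta_e=\frac{\epsilon\,\hat p_e}{2n}+\frac{\epsilon}{4m}$.
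\end{enumerate}
\end{corollary}

Setting~3 saves a factor $n^2/k^2$ over Setting~1. Setting~4 saves a further factor of order $m/n$ and, unlike Setting~2, does not involve $p'$. Intervals that mix the two kinds of error already appear in \cite[Lemma~7]{CLTZZ}, where they are used for adaptive sampling without a bound on the number of samples.

\section{Conclusion}

In this paper, we derive both settings of the uniform sampling theorem from the survival probability of one live path per reached node. The argument needs no description of the worst-case network, and it explains the two scales in the theorem: relative errors accumulate along a path of fewer than $n$ edges, while absolute errors accumulate over all $m$ edges.

We do not claim that the sample sizes in Corollary~\ref{cor:fewer} are optimal, and determining the right order is a natural next question. Another is whether the quantities $\E[N_e\mid e\in L^+]$, which bound the cost of an error on each edge, can be used to analyze the adaptive sampling heuristic of~\cite{CLTZZ}.

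\appendix

\section{Proof of Corollary~\ref{cor:fewer}}

\begin{proof}
We check the same two conditions as in the proof of Theorem~\ref{thm:uniform}, now using $\mu\le1$.

\emph{Setting 3.} Lemma~\ref{lem:gap} with $\lambda=0$ and $w=\epsilon/m$ gives $\alpha(\Theta_\out)\ge1-\epsilon$. By \eqref{eq:hoeffding}, an interval misses $p_e$ with probability at most $2\exp(-2t\delta_e^2)\le\gamma/m$.

\emph{Setting 4.} Lemma~\ref{lem:gap} with $\lambda=\epsilon/n$ and $w=\epsilon/(2m)$ gives
\[
\alpha(\Theta_\out)\ge\exp(-\epsilon/2)-\epsilon/2\ge1-\epsilon.
\]
Put $a=\epsilon/(4n)$, $b=\epsilon/(8m)$ and $s=ap_e+b$. Since $s^2\ge4abp_e$ and $s\ge b\ge2ab$, both $2p_e$ and $s$ are at most $s^2/(2ab)$. So \eqref{eq:chernoff} gives
\[
\Pr[\,|\hat p_e-p_e|>s\,]\le2\exp(-tab)\le\gamma/m.
\]
Outside this event, $|\hat p_e-p_e|\le a\hat p_e+a|\hat p_e-p_e|+b$. As $a\le1/2$, it follows that $|\hat p_e-p_e|\le2(a\hat p_e+b)=\delta_e$.
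\end{proof}

\end{document}
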